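# The Cost of Black-Box Reductions from Density Estimation to Gaussian Regression over Hölder Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The root-unroot algorithm of Brown, Cai, Zhang, Zhao and Zhou estimates a density by passing transformed data to a regression procedure. We determine how much data such a reduction needs if it is to work for every regression procedure. The densities are α-Hölder on $[0,1]^d$ and bounded away from zero, with $\alpha<d/2$. The reduction receives $n$ observations and may make $Q$ calls to a procedure designed for Gaussian white noise of level $1/(2\sqrt m)$. For $\log(eQ)\le n^\gamma$ with $\gamma<1-2\alpha/d$, the critical value of $m$ is, up to constants,
$$n^{4\alpha/(2\alpha+d)}(\log eQ)^{d/(2\alpha+d)}.$$
Below this value an explicit algorithm inherits the squared error of any procedure, up to a constant factor and a remainder of order $\log(eQ)/n$. Above it, no reduction can be guaranteed to improve on the minimax rate of the whole Hölder class, even when the procedure recovers the regression function exactly with high probability. The case $Q=1$ gives the exact order of the sample size needed to simulate white noise in Le Cam's sense.

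Under cryptographic assumptions, the same exponent limits polynomial-size reductions that can read the code of the procedure. If $\alpha<d/4$ and pseudorandom generators exist, there are classes on which a rate is attainable in both models, but is attainable in polynomial time only in the regression model.

**Keywords:** Asymptotic equivalence; Black-box reduction; Computational complexity; Density estimation; Hermite polynomials; Root-unroot transform.

**AMS Subject Classification:** Primary 62G07; Secondary 62B15, 68Q17.

## 1 Introduction

Methods for nonparametric estimation are usually developed first for Gaussian regression, and it is natural to want to reuse them for densities. Brown, Cai, Zhang, Zhao and Zhou (2010) proposed a way to do so. The data are binned, a mean-matching square root is applied to the counts, a regression procedure is run, and its output is squared and normalized. They proved optimality when the procedure is wavelet block thresholding, and suggested that almost any good procedure could take its place.

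This paper asks when that suggestion can be made a theorem. We allow any transformation of the data and any number of adaptively chosen calls to the regression procedure. We require that the resulting estimator be accurate at a density $f$ whenever the procedure is accurate at $\sqrt f$. Throughout, $f$ is α-Hölder on $[0,1]^d$ and bounded away from zero. The regression noise level is $1/(2\sqrt m)$, so that $m=n$ is the usual calibration.

For $\alpha>d/2$, one call suffices with $m$ proportional to $n$. For $\alpha<d/2$, we show that $n$ observations support a single call only up to $m\asymp n^{4\alpha/(2\alpha+d)}$. Polynomially many calls gain only a logarithmic factor. For Lipschitz densities in dimension six, for example, the limit is about $m=\sqrt n$. Our upper and lower bounds agree up to constants as long as $\log(eQ)\le n^\gamma$ with $\gamma<1-2\alpha/d$. As $\gamma$ approaches this endpoint, the exponent of the critical $m$ approaches one. The loss of data is therefore a consequence of limiting the number of calls.

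The upper bound rests on a stronger form of mean matching. We transform the observations in a bin so that all Hermite moments of the output nearly agree with those of a normal variable. The transform remains accurate when almost all bins are empty. The lower bound uses a fine-scale sign pattern with which white noise is much better correlated than anything computable from the sample.

We then drop the black-box restriction, at the price of cryptographic assumptions. For $\alpha<d/2$, access to the code of the procedure does not improve the exponent for polynomial-size reductions. For $\alpha<d/4$, there are classes on which regression has an efficient solution but no efficient density estimator of any kind does comparably well.

The closest earlier work is on asymptotic equivalence. For $d=1$ and $\alpha>1/2$, Nussbaum (1996) proved equivalence at $m=n$, and Brown, Carter, Low and Zhang (2004) gave explicit maps. Ray and Schmidt-Hieber (2018) obtained sharp rates for the deficiencies. Localization by a pilot estimate and level-by-level transformation come from these papers. Efromovich and Samarov (1996) and Brown and Zhang (1998) showed that equivalence with white noise can fail at low smoothness, and our sign pattern descends from the latter paper. These results compare the models at equal sample sizes. To our knowledge, neither the sample size that compensates for the failure nor its effect on algorithms under Hellinger loss has been determined.

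Several ideas come from other areas. Transformations of discrete observations into Gaussian ones are used in average-case complexity; see Brennan, Bresler and Huleihel (2018). Lou, Bresler and Pananjady (2024) construct an exact signed kernel and then repair it, which is also our strategy. A program that releases a secret only on a typical output of a given channel is the basis of the computational wiretap codes of Ishai, Korb, Lou and Sahai (2022). Our use of obfuscation adapts the argument of Ishai, Jain, Lou, Sahai and Zhandry (2023). Pseudorandomness was used to prove hardness of learning by Kearns et al. (1994) and Servedio (2000), among others. The value $d/4$ reflects the difficulty of estimating integral functionals; see Birgé and Massart (1995).

Section 2 introduces the transform. Section 3 defines reductions and Section 4 gives the algorithm. The main results are in Section 5, and the conditional results are in Section 6. Proofs are collected in Section 7.

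## 2 Hermite transform

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Define the Hermite polynomials by
$$e^{\mu z-\mu^2/2}=\sum_{k\ge0}\frac{\mu^k}{k!}H_k(z).$$

Let $N\sim\text{Poisson}(\Lambda)$. Given $N$, let $\sigma_1,\dots,\sigma_N$ be i.i.d. *marks* in $[-b,b]$, and put $\mu=E\sum_i\sigma_i$. Knowing only $b$ and the marks, we wish to produce a $N(\mu,1)$ variable.

The $k$-th elementary symmetric polynomial $E_k(\sigma)$ of the marks has expectation $\mu^k/k!$. Hence
$$w(z)=\sum_{k=0}^N E_k(\sigma)H_k(z)$$
is an unbiased estimator of $\varphi(z-\mu)/\varphi(z)$. The function $w\varphi$ integrates to one, but it may be negative in the tails. To repair it, set
$$L=\frac1{2b},\qquad R=\frac L4,\qquad N_0=\lfloor L^2/16\rfloor .$$
Let $\Pi$ leave a function unchanged on $[-R,R]$, and replace it on $\{|z|>R\}$ by its $\varphi$-average over that set. The *Hermite transform* draws $Z$ from $(\Pi w)\varphi$ if $N\le N_0$, and from $\varphi$ otherwise.

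**Lemma 1** *There are absolute constants $b_0,C>0$ such that, for $b\le b_0$ and $N\le N_0$, the function $(\Pi w)\varphi$ is a probability density. If in addition $\Lambda b^2\le10^{-3}$, then*
$$\chi^2\big(\mathcal L(Z),N(\mu,1)\big)\le C\mu^2\exp\{-1/(512b^2)\}.$$

No lower bound on $\Lambda$ is required. The factor $\mu^2$ will allow us to sum the errors over many more bins than there are observations.

## 3 Reductions to regression

Fix $d\ge1$, $\alpha>0$ and $0<\epsilon<1<M$. Put $\nu=\alpha/d$, and let $p$ be the largest integer less than $\alpha$. Let $\mathcal F$ be the class of densities $f\ge\epsilon$ on $[0,1]^d$ whose derivatives of orders $0,\dots,p$ are bounded by $M$, and whose derivatives of order $p$ are $(\alpha-p)$-Hölder with constant $M$. We write $\|\cdot\|$ for the $L^2$ norm. The minimax rate over $\mathcal F$ under the loss $\|\sqrt{\hat f}-\sqrt f\|^2$ is
$$r_n=n^{-2\alpha/(2\alpha+d)}.$$
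Constants $c,C>0$ may change from line to line. They may depend on the fixed parameters of a statement, but never on $n$, $m$, $Q$, $f$ or the procedure.

In the density model we observe $X_1,\dots,X_n$ i.i.d. from $f$. In the regression model of *index* $m\ge1$ we observe
$$Y(h)=\langle\sqrt f,h\rangle+\frac{W(h)}{2\sqrt m}, \tag{1}$$
where $W$ is standard white noise. Let $V_j$ be the space of functions that are polynomials of degree at most $p$ on each dyadic cube of side $2^{-j}$. The union of these spaces is dense in $L^2$, and we regard $Y$ as a linear functional on that union.

A *regression procedure* is any measurable map $\delta$ from such functionals into $L^2$. A *reduction with $Q$ calls* is a randomized rule that sees the sample, submits at most $Q$ inputs to $\delta$, and returns an estimate $\hat f$. Each input may depend on the earlier answers and need not resemble white noise. The reduction knows $n$, $m$ and $\mathcal F$, and its own computation is unrestricted. We write
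$$q=\log(eQ),\qquad m^*(n,Q)=n^{4\alpha/(2\alpha+d)}\,q^{d/(2\alpha+d)}.$$

## 4 A root-unroot algorithm for arbitrary procedures

Let $2^{j_0}\asymp n^{1/(2\alpha+d)}$. If $\alpha<d/2$, put $j_1=j_0$ and let $J$ be the largest integer with $2^{Jd}\le c_1n^2/m$, where $c_1$ is a small constant. If $\alpha>d/2$, choose $2^J\asymp n^{2/(2\alpha+d)}$ and put $j_1=J$.

Form an orthonormal basis of $V_J$ from a basis of $V_{j_1}$, called level $j_1$, and bases of $V_j\ominus V_{j-1}$, called level $j$, for $j_1<j\le J$. Choose these cube by cube, by rescaling fixed bases. An element $e$ of level $j$ is then supported on a dyadic cube of side at most $2^{1-j}$, and $\|e\|_\infty\le C2^{jd/2}$. Each level splits into at most $D$ *groups* whose members have disjoint supports, where $D$ depends only on $p$ and $d$. Put
$$n_j=\frac{n}{10D(J-j+1)^2}.$$

Divide the sample into three nearly equal parts and proceed as follows.

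1. **Pilot.** From the first part, compute the orthogonal projection estimator of $f$ in $V_{j_0}$. On each cube of side $2^{-j_0}$, replace it by the $L^2$-nearest polynomial of degree at most $p$ whose value at the center is at least $\epsilon$ and whose derivatives of orders $0,\dots,p$ at the center are bounded by $M$. Call the result $\bar f$. For large $n$ we have $\bar f\ge\epsilon/2$.

2. **Binning.** Give each group of level $j$ its own subsample from the second part, of independent $\text{Poisson}(n_j)$ size. If the observations run out, return the uniform density.

3. **Root transform.** For $e$ of level $j$, give each point $x$ of its subsample that lies in its supporting cube the mark
$$\sigma(x)=\frac{\sqrt{8m}\;e(x)}{2n_j\sqrt{\bar f(x)}}.$$
These marks are bounded by $b_j=C\sqrt{m2^{jd}}/n_j$. Apply the Hermite transform with $b=b_j$ to obtain $Z_e$, and set
$$Y^\circ(e)=\tfrac12\langle\sqrt{\bar f},e\rangle+Z_e/\sqrt{8m}.$$
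On the orthogonal complement of $V_J$, let $Y^\circ$ be pure white noise of level $1/\sqrt{8m}$.

4. **Regression.** Compute $\delta(Y^\circ+W_i/\sqrt{8m})$ for $i=1,\dots,Q$, where the $W_i$ are fresh standard white noises.

5. **Unroot and normalization.** Clip each answer to $[\sqrt\epsilon,\sqrt M]$, square it, and normalize it to a density $f_i$.

6. **Selection.** Return the $f_i$ that minimizes $\|f_i\|^2-2\mathbb P f_i$, where $\mathbb P$ is the empirical measure of the third part.

Step 3 treats $O(n^2)$ coefficients. Each requires an integral of an explicit function and a draw from an explicit one-dimensional density. The remaining noise coordinates can be generated when the procedure asks for them.

## 5 Theoretical properties

In Theorems 1 and 2, $\eta\in(0,1)$ is fixed. When $\alpha<d/2$ we also fix $0<\gamma<1-2\alpha/d$.

**Theorem 1** *Let $\alpha<d/2$. There are $c,C>0$ such that the following holds for all large $n$. If $q\le n^\gamma$ and $m\le c\,m^*(n,Q)$, then for every regression procedure $\delta$, every $f\in\mathcal F$ and every $\rho\ge0$, the estimator of Section 4 satisfies*
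$$P\Big(\|\sqrt{\hat f}-\sqrt f\|^2>C\big(\rho^2+q/n\big)\Big)\le P\big(\|\delta(Y)-\sqrt f\|>\rho\big)+\eta,$$
*where $Y$ follows (1). If $\alpha>d/2$, the same conclusion holds for $Q=1$ and $m\le cn$.*

No continuity of $\delta$ is assumed, and its accuracy matters only at the true $f$. The remainder $q/n$ is smaller than $r_n$ by a power of $n$. The next theorem shows that $m^*$ has the right order.

**Theorem 2** *Let $\alpha<d/2$. There are $c,C>0$ such that the following holds for all large $n$. If $q\le n^\gamma$ and $m\ge C\,m^*(n,Q)$, then for every reduction with $Q$ calls there are $f\in\mathcal F$ and a regression procedure $\delta$ such that*
$$P\big(\delta(Y)=\sqrt f\big)\ge1-\eta\qquad\text{and}\qquad P\big(\|\sqrt{\hat f}-\sqrt f\|^2\ge c\,r_n\big)\ge1-\eta .$$

The rate $r_n$ is available without calling $\delta$ at all. Thus, in the worst case, changing $m$ by a constant factor takes the reduction from inheriting the accuracy of the procedure to gaining nothing in rate.

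**Remark 1** The procedure in Theorem 2 is constructed for the purpose, and the theorem says nothing against a particular method such as block thresholding. It can, however, be made accurate over all of $\mathcal F$. Suppose that a fixed procedure $\delta_0$ has error at most $\rho_0$ with probability at least $1-\eta$ at every $f\in\mathcal F$. Then $\delta$ can be chosen within $\rho_0$ of $\delta_0$ on every input, with $1-2\eta$ as the first probability in Theorem 2.

The case of one call concerns Le Cam's deficiency
$$\mathcal D(n,m)=\inf_{\mathsf K}\sup_{f\in\mathcal F}\mathrm{TV}(\mathsf KP_f^n,\;G_{f,m}).$$
Here $\mathsf K$ ranges over Markov kernels, $P_f^n$ is the law of the sample, $G_{f,m}$ is the law of (1), and total variation takes values in $[0,1]$.

**Corollary 1** *Let $\alpha<d/2$ and $m_n\ge1$. Then $\mathcal D(n,m_n)\to0$ if and only if $m_n=o(n^{4\alpha/(2\alpha+d)})$. If $m_n/n^{4\alpha/(2\alpha+d)}\to\infty$, then $\mathcal D(n,m_n)\to1$.*

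### 5.1 Outline of the argument

A Hölder density can carry a pattern of $T$ signs with amplitude $a\asymp T^{-\nu}$. Guessing the signs from white noise gives about $a\sqrt{mT}$ more right answers than wrong ones. A sample gives a surplus of at most about $an$, and the best of $Q$ attempts adds about $\sqrt{Tq}$. The reduction therefore cannot imitate white noise if some $T$ satisfies both $T\gg n^2/m$ and $mT^{-2\nu}\gg q$. Such a $T$ exists precisely when $m\gg m^*$.

Conversely, the Hermite transform reproduces the white noise on about $n^2/m$ bins. When $m\ll m^*$, what remains is a shift small enough to be overcome by $Q$ random perturbations.

## 6 Polynomial-time estimation

A reduction might hope to do better by reading the code of the procedure. We show that this does not help, under the following assumptions. Indistinguishability always refers to Boolean circuits of size polynomial in the security parameter $k$.

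**(A)** There are pseudorandom generators. That is, for any polynomial output length there is a polynomial-time map $\mathsf G$ whose value at a uniform $k$-bit string is indistinguishable from a uniform string.

**(B)** There is an injective pseudorandom generator from $k$ bits to $2k$ bits, and there is an indistinguishability obfuscator. The latter is a polynomial-time randomized map $\mathsf O$ that sends each circuit to a circuit computing the same function. The images of two polynomial-size circuits of equal size that compute the same function must be indistinguishable.

Assumption (A) is equivalent to the existence of one-way functions secure against such circuits (Håstad et al., 1999). Injective generators follow from one-way permutations (Goldreich, 2001). Jain, Lin and Sahai (2021) construct obfuscators from other hardness assumptions.

An *efficient estimator* is a sequence of randomized circuits of size polynomial in $n$. It reads leading binary digits of the observations, and lists the rational values of a step function on a dyadic grid as its estimate $\hat g$ of $\sqrt f$. An *efficient compiler* is defined in the same way, except that it also receives the description of a circuit.

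**Theorem 3** *Assume (B). Let $\alpha<d/2$, $\zeta>0$, $\eta\in(0,1)$ and $m\ge n^{4\alpha/(2\alpha+d)+\zeta}$. There are $c,C>0$ and a fixed list $u(Y)$ of at most $n^C$ signs of linear functionals of $Y$ with the following property. For every efficient compiler and all large $n$, there are $f\in\mathcal F$ and a circuit $\Gamma$ of size at most $n^C$ such that:*

*(i) with probability at least $1-\eta$, $\Gamma(u(Y))$ is an exact description of $f$;*

*(ii) with probability at least $1-\eta$, the compiler, given $\Gamma$ and the sample, has $\|\hat g-\sqrt f\|^2\ge c\,r_n$.*

For rougher densities the separation holds on a class fixed in advance, and it applies to all efficient estimators.

**Theorem 4** *Assume (A). Let $\alpha<d/4$ and $\zeta>0$. There are finite classes $\mathcal F_n\subset\mathcal F$ and $c>0$ such that:*

*(i) at $m=n$, a polynomial-time regression procedure has $\sup_{\mathcal F_n}E\|\delta(Y)-\sqrt f\|^2=O(n^{-1/2+\zeta})$;*

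*(ii) a density estimator with unrestricted running time has $\sup_{\mathcal F_n}E\|\sqrt{\hat f}-\sqrt f\|^2=O(n^{-1/2+\zeta})$;*

*(iii) every efficient estimator has $\sup_{\mathcal F_n}E\|\hat g-\sqrt f\|^2\ge c\,r_n$ for all large $n$.*

Since $r_n\ge n^{-1/3}$ in this range, the gap is a power of $n$ when $\zeta<1/6$.

**Remark 2** We do not know whether a separation as in Theorem 4 follows from (A) or (B) when $d/4\le\alpha<d/2$. The boundary $\alpha=d/2$ is not treated in this paper. The algorithm of Section 4 uses $\alpha$, $M$ and $\epsilon$, and its constants have not been optimized.

## 7 Proofs

### 7.1 Proof of Lemma 1

*Positivity.* We use the Grace–Walsh–Szegő theorem (Rahman and Schmeisser, 2002, Section 3.4). If a complex polynomial $P(\sigma_1,\dots,\sigma_N)$ is symmetric and affine in each variable, and the $\sigma_i$ lie in a closed disc, then $P(\sigma_1,\dots,\sigma_N)=P(\tau,\dots,\tau)$ for some $\tau$ in that disc.

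Let $N\le N_0$ and fix a complex $z$ with $|z|<L$. For some complex $\tau$ with $|\tau|\le b$,
$$w(z)=\sum_k\binom Nk\tau^kH_k(z).$$
This equals $1$ if $\tau=0$, and $\tau^NH_N(z+1/\tau)$ otherwise. The zeros of $H_N$ lie in $[-2\sqrt N,2\sqrt N]$, whereas $|z+1/\tau|>L>2\sqrt N$. So $w$ has no zero in the disc $|z|<L$.

Apply this to the marks $t\sigma_i$ for $0\le t\le1$. At $t=0$ the polynomial equals $1$, so by continuity $w>0$ on $(-L,L)$. Moreover $w(z)=w(0)\prod_i(1-z/z_i)$, with at most $N$ factors and all $|z_i|\ge L$. For real $z$ it follows that
$$w(z)\ge2^{-N}w(0)\quad(|z|\le L/2),\qquad |w(z)|\le w(0)e^{N|z|/L}\le w(0)e^{z^2/16}\quad(|z|\ge L).$$
Therefore, for $L$ large,
$$\int_{|z|>R}w\varphi\ \ge\int_{L/4<|z|<L/2}w\varphi-\int_{|z|\ge L}|w|\varphi\ \ge\ w(0)\big(ce^{-3L^2/16}-Ce^{-7L^2/16}\big)>0 .$$
Thus $\Pi w>0$ everywhere, and $\int(\Pi w)\varphi=\int w\varphi=1$.

*Large counts.* For the rest of this proof, norms are taken in $L^2(\varphi)$. We may assume $\Lambda>0$. Let $\tau=\mu/\Lambda$ now denote the mean of one mark, and put
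$$w_N=E(w\mid N)=\sum_k\binom Nk\tau^kH_k .$$
Since $\|H_k\|^2=k!$ and $\binom Nk k!\le N^k$,
$$\|w_N-1\|^2\le(1+N\tau^2)^N-1\le N^2\tau^2(1+Nb^2)^{N-1}.$$
Let $\pi_k$ be the Poisson probabilities and put $h=\sum_{N>N_0}\pi_N(w_N-1)$. Using $N\pi_N=\Lambda\pi_{N-1}$ and $\pi_k\le(e\Lambda/k)^k$, we get
$$\|h\|\le|\mu|\sum_{k\ge N_0}\Big(\frac{e\Lambda}{k}\sqrt{1+2kb^2}\Big)^k\le2|\mu|\,2^{-N_0}. \tag{2}$$
In the last step, $kb^2\ge1/128$ and $\Lambda b^2\le10^{-3}$ make each bracket at most $1/2$.

These bounds also show that $\sum_N\pi_Nw_N$ converges in $L^2(\varphi)$. Comparing Hermite coefficients, its sum is $\ell(z)=e^{\mu z-\mu^2/2}$. Hence $Z$ has density $\varphi\,\Pi(\ell-h)$.

*Tails.* Let $v=(\ell-1)1\{|z|>R\}$, so that
$$\Pi(\ell-h)-\ell=\Pi(v-h)-v .$$
We have $|\mu|\le\Lambda b\le10^{-3}/b\le R/48$. On $|z|>R$ this gives $|\log\ell|\le2|\mu z|$ and $6|\mu z|\le z^2/8$. Consequently
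$$\int v^2(1+\ell^{-1})\varphi\le8\mu^2\int_{|z|>R}z^2e^{z^2/8}\varphi\le C\mu^2e^{-R^2/4}. \tag{3}$$

For a standard normal $U$, the overshoot $|U|-R$ given $|U|>R$ is stochastically smaller than $|U|$. It follows that, everywhere,
$$\Pi(\ell^{-1})\le2e^{\mu^2+|\mu|R}\le2e^{10^{-3}/b^2}.$$
Since $\Pi$ is a conditional expectation,
$$\chi^2\le2\int\{\Pi(v-h)\}^2\,\Pi(\ell^{-1})\,\varphi+2\int v^2\ell^{-1}\varphi\le4e^{10^{-3}/b^2}\|v-h\|^2+2\int v^2\ell^{-1}\varphi .$$
Now use (2) and (3), with $R^2/4=1/(256b^2)$ and $N_0\ge1/(128b^2)$. ∎

### 7.2 Coupling and preparatory results

**Proposition 1** *Suppose either that $\alpha<d/2$ and $m\le n^{1-\zeta}$ for a fixed $\zeta>0$, or that $\alpha>d/2$ and $m\le cn$ with $c$ small. Put $x=mn^{-4\alpha/(2\alpha+d)}$. For large $n$ and each $f\in\mathcal F$, one can construct an observation $Y^*$ from (1) with index $2m$, and a random $\Delta\in L^2$, such that $Y^\circ=Y^*+\Delta$ outside an event of probability at most $e^{-cn}$, and*
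$$m\,E\|\Delta\|^2\le C(x+x^{1+2\nu}).$$

*Proof.* The total mean of the subsample sizes is at most $n/6$, so Step 2 fails with probability at most $e^{-cn}$. We analyze the version in which the second part is extended to an infinite i.i.d. sequence.

Consider a pilot cube $I$. Let $t_I$ be the Taylor polynomial of $f$ at its center, and let $\xi$ be the vector of errors in the empirical coefficients on $I$. Then
$$E|\xi|^4\le C(n^{-2}+2^{j_0d}n^{-3})\le Cn^{-2}.$$
The polynomial $t_I$ belongs to the convex set used in Step 1, so projection onto that set does not increase the $L^2(I)$ distance to $t_I$. Equivalence of norms on polynomials gives
$$\sup_I|\bar f-f|\le C(2^{j_0d/2}|\xi|+2^{-j_0\alpha}).$$
Define $\tilde g=(f+\bar f)/(2\sqrt{\bar f})$. Since $\tilde g-\sqrt f=(\sqrt f-\sqrt{\bar f})^2/(2\sqrt{\bar f})$, we obtain $E\|\tilde g-\sqrt f\|^2\le Cn^{-4\alpha/(2\alpha+d)}$. The function $\sqrt f$ has bounded Hölder norm because $f\ge\epsilon$. With $P_J$ the projection onto $V_J$, this yields
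$$m\,E\|P_J\tilde g-\sqrt f\|^2\le C(x+m2^{-2J\alpha}). \tag{4}$$

Now condition on $\bar f$. The variables $Z_e$ are independent, since different groups use independent Poisson processes and supports within a group are disjoint. The target mean of $Z_e$ is
$$\mu_e=\sqrt{8m}\,\langle f/(2\sqrt{\bar f}),e\rangle .$$

We check the hypotheses of Lemma 1. At level $j$ we have $\Lambda b_j^2\le Cm/n_j$. In the first case this tends to zero, because $J=O(\log n)$. In the second case it is at most $Cc$. In the first case we also have
$$b_j^2\le Cc_1\,2^{-(J-j)d}(J-j+1)^4, \tag{5}$$
which is at most $b_0^2$ when $c_1$ is small. In both cases $b_{j_1}^2\le n^{-c}$, because $m\le n$ and $2^{j_1d}$ is smaller than $n$ by a power of $n$.

At level $j_1$, Bessel's inequality gives $\sum_e\mu_e^2\le Cm$. On each pilot cube, $\bar f$ is bounded below and has bounded derivatives of all orders. So $f/\sqrt{\bar f}$ has bounded Hölder norm on that cube. An element of level $j>j_1$ is supported within one pilot cube and is orthogonal to polynomials of degree at most $p$. At such a level, therefore, $\sum_e\mu_e^2\le Cm2^{-2j\alpha}$.

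By Talagrand's (1996) inequality, any law $P$ on the line can be coupled with $N(\mu,1)$ so that the mean squared difference is at most $2\,\mathrm{KL}(P,N(\mu,1))$. This is at most twice the $\chi^2$ divergence. Lemma 1 and (5) thus provide conditionally independent variables $Z_e^*\sim N(\mu_e,1)$ with
$$\sum_eE(Z_e-Z_e^*)^2\le Cme^{-cn^c}+Cm2^{-2J\alpha}\sum_{i\ge0}2^{2i\alpha}\exp\Big\{-\frac{c\,2^{id}}{(i+1)^4}\Big\}\le C(x+m2^{-2J\alpha}). \tag{6}$$

Take $Z_e^*-\mu_e$ as the standardized noise coordinates of $Y^*$ on $V_J$. On the orthogonal complement use the noise of $Y^\circ$. Then
$$\Delta=P_J\tilde g-\sqrt f+(8m)^{-1/2}\sum_e(Z_e-Z_e^*)\,e .$$
Finally, $m2^{-2J\alpha}$ is of order $m(m/n^2)^{2\nu}=x^{1+2\nu}$ in the first case, and of order $x$ in the second. The result follows from (4) and (6). ∎

**Lemma 2** *For each $\eta\in(0,1)$ there is $c_\eta>0$ such that, for all $Q\ge1$, $\pi\in[0,1]$ and $0\le t\le\sqrt{c_\eta q}$,*
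$$\{1-\Phi(\Phi^{-1}(\pi)-t)\}^Q\le1-\pi+\eta .$$

*Proof.* We may assume $\pi>\eta$ and take $c_\eta\le1/2$. As $Q\to\infty$,
$$\Phi\big(\Phi^{-1}(\eta)-\sqrt{q/2}\big)=Q^{-1/4+o(1)}.$$
So the left side is at most $\eta$ for $Q\ge Q_0(\eta)$. For smaller $Q$, choose $c_\eta$ so that $t\le\eta$, and use $\Phi(\Phi^{-1}(\pi)-t)\ge\pi-t$. ∎

We also need a standard fact about selection.

**Lemma 3** *Let $f,f_1,\dots,f_Q$ be densities bounded above and below by positive constants. Let $\hat f$ be chosen as in Step 6 from $n'$ observations with density $f$. For every $t>0$, with probability at least $1-e^{-t}$,*
$$\|\sqrt{\hat f}-\sqrt f\|^2\le C\min_i\|\sqrt{f_i}-\sqrt f\|^2+C(t+\log Q)/n'.$$

*Proof.* Let $f_*$ be a candidate nearest to $f$ in $L^2$. By Bernstein's inequality and a union bound, with the stated probability every $i$ satisfies
$$(\mathbb P-P_f)(f_i-f_*)\le\|f_i-f_*\|^2/8+C(t+\log Q)/n'.$$
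The definition of $\hat f$ gives $\|\hat f-f\|^2\le\|f_*-f\|^2+2(\mathbb P-P_f)(\hat f-f_*)$. Rearranging, we get $\|\hat f-f\|^2\le3\|f_*-f\|^2+C(t+\log Q)/n'$. For these densities the $L^2$ and Hellinger distances are equivalent. ∎

### 7.3 Proof of Theorem 1

If $\alpha<d/2$, then $m^*\le n^{(4\nu+\gamma)/(2\nu+1)}$ and the exponent is less than one. So Proposition 1 applies. For $m\le cm^*$ with $c\le1$ we have $x\le cq^{1/(1+2\nu)}$, and hence $mE\|\Delta\|^2\le Ccq$. If $\alpha>d/2$, then $x\to0$. In either case, for small $c$ and large $n$, Markov's inequality shows that
$$Y^\circ=Y^*+\Delta\qquad\text{and}\qquad 8m\|\Delta\|^2\le c_\eta q \tag{7}$$
with probability at least $1-\eta$.

Let $A=\{y:\|\delta(y)-\sqrt f\|\le\rho\}$. Condition on $(Y^\circ,Y^*,\Delta)$, and let $\pi$ be the conditional probability that $Y^*+W_1/\sqrt{8m}\in A$. Unconditionally this observation has the law (1) with index $m$. Therefore
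$$E(1-\pi)=P(\|\delta(Y)-\sqrt f\|>\rho).$$

On the event (7), the actual input is the same observation shifted by $\Delta$. By the Neyman–Pearson lemma for a Gaussian shift, it lies in $A$ with conditional probability at least $\Phi(\Phi^{-1}(\pi)-\sqrt{8m}\|\Delta\|)$. The $Q$ inputs are conditionally independent. By Lemma 2, the probability that none of them lies in $A$ is at most $E(1-\pi)+2\eta$.

Suppose the $i$-th input lies in $A$. Clipping does not increase the error, and normalization at most doubles it. So $\|\sqrt{f_i}-\sqrt f\|\le2\rho$. All candidates take values in $[\epsilon/M,M/\epsilon]$ and are independent of the third part of the sample. Apply Lemma 3 with $t=\log(1/\eta)$, and then replace $\eta$ by $\eta/3$. ∎

### 7.4 Densities for the lower bounds

Fix a nonzero smooth function $\psi$ with compact support in $(0,1)^d$ and $|\psi|\le1$. Choose it nonnegative on $\{x_1<1/2\}$ and odd under the reflection $x_1\mapsto1-x_1$. Put $\beta=\int\psi_+$.

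For a dyadic cube $I$, let $\psi_I$ be $\psi$ transported to $I$ without change of height. Let $h_I$ equal $|I|^{-1/2}$ on the left half of $I$, equal $-|I|^{-1/2}$ on the right half, and vanish elsewhere. Suppose $f=1+as\psi_I$ on $I$, with $s=\pm1$ and $0\le a\le1$. Since $\sqrt{1+y}-\sqrt{1-y}\ge y$ on $[0,1]$,
$$s\langle\sqrt f,h_I\rangle\ge\beta a|I|^{1/2}. \tag{8}$$

Divide the left half of $[0,1]^d$ into $K$ equal dyadic cubes $A_i$, and the right half into $T$ equal dyadic cubes $I_t$. Both $K$ and $T$ are thus numbers of the form $2^{jd-1}$, which we call admissible. For $\omega\in\{\pm1\}^K$ and $s\in\{-1,0,1\}^T$, put
$$f_{\omega,s}=1+a_0\sum_i\omega_i\psi_{A_i}+a\sum_ts_t\psi_{I_t},\qquad a_0=\lambda K^{-\nu},\quad a=\lambda T^{-\nu}.$$
For a small fixed $\lambda>0$, all these functions belong to $\mathcal F$. Let $K$ be the least admissible number with $na_0^2\le\eta K/40$. Then $K\asymp n^{d/(2\alpha+d)}$ and $a_0^2\asymp r_n$. The number $T$ will be chosen separately in each proof.

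Given an estimate $\hat g$ of $\sqrt f$, let $\hat\omega_i=\operatorname{sign}\langle\hat g,h_{A_i}\rangle$, with $\operatorname{sign}0=1$. Let $\mathcal H$ be the event that $\hat\omega$ and $\omega$ differ in at most $K/4$ places.

**Lemma 4** *Outside $\mathcal H$ we have $\|\hat g-\sqrt f\|^2\ge c\,r_n$. Suppose that $\omega$ is uniform, that $s$ is independent of $\omega$, and that $\hat g$ depends only on the sample and on independent randomness. Then $P(\mathcal H)\le\eta/4$ for large $n$.*

*Proof.* By (8), each wrong sign contributes at least $\beta^2a_0^2/(2K)$ to the squared error. This proves the first claim.

For the second, condition on $s$. The $\chi^2$ divergence of $f_{\omega,s}$ from the density obtained by setting $a_0=0$ is at most $a_0^2$. So the mutual information between $\omega$ and the sample is at most $na_0^2$. If $\hat\omega$ were independent of $\omega$, then $\mathcal H$ would have probability at most $e^{-K/8}$. Fano's inequality gives $P(\mathcal H)\le8(na_0^2+\log2)/K$. ∎

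We next describe what each model reveals about a sign vector $s\in\{\pm1\}^T$.

*White noise.* Put $u_t(y)=\operatorname{sign}y(h_{I_t})$. Under (1) these signs are independent. Suppose that $m\ge m_0$ and that $v=\beta a\sqrt{m_0/T}$ is at most $1$. Then (8) gives
$$E\,s_tu_t(Y)\ge2\Phi(v)-1\ge v/2. \tag{9}$$

*The sample.* An observation from $f_{\omega,s}$ can be generated as follows. With probability $a/2$, choose $t$ uniformly and draw from the density proportional to $1+s_t\psi_{I_t}$ on $I_t$. Otherwise, draw from the density proportional to $f_{\omega,0}-a1\{x_1>1/2\}$.

Let $S$ be the set of indices chosen in this way over all $n$ observations. Then $S$ is independent of $(\omega,s)$, and $E|S|\le na$. The sample uses $s$ only through $s_S=(s_t)_{t\in S}$.

### 7.5 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Let $m_0=C_0m^*$, where $C_0$ will be chosen below, and suppose $m\ge m_0$. Let $T$ be the least admissible number with
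$$\beta\sqrt{m_0T}\ge32n/\eta .$$
For large $n$ we have $m_0\le n\le T$, so $v\le1$. Since $T\asymp n^2/m_0$,
$$v^2T=\beta^2m_0a^2\ge c\,m_0^{1+2\nu}n^{-4\nu}=c\,C_0^{1+2\nu}q,$$
with $c$ independent of $C_0$. Choose $C_0$ so large that $Qe^{-v^2T/128}\le\eta/4$ for all $Q$ under consideration.

Put $\theta=vT/4$, and say that an input $y$ is *accepted* if $\sum_ts_tu_t(y)\ge\theta$. Let $\delta_{\omega,s}(y)=\sqrt{f_{\omega,s}}$ if $y$ is accepted, and let $\delta_{\omega,s}(y)$ be the constant function $1$ otherwise. By (9) and Hoeffding's inequality, a true observation is accepted with probability at least $1-e^{-v^2T/32}\ge1-\eta$.

Draw $\omega$ and $s$ uniformly and independently. Run the reduction against the dummy procedure that always answers $1$. Its inputs then depend only on the sample and its own randomness. Conditionally on these and on $(S,s_S,\omega)$, the signs outside $S$ are independent and uniform.

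If $|S|\le\theta/2$, acceptance requires $\sum_{t\notin S}s_tu_t\ge\theta/2$. Markov's and Hoeffding's inequalities therefore give
$$P(\text{some input is accepted})\le\frac{2na}{\theta}+Qe^{-\theta^2/(8T)}=\frac{8n}{\beta\sqrt{m_0T}}+Qe^{-v^2T/128}\le\frac\eta2. \tag{10}$$

When no input is accepted, the run against $\delta_{\omega,s}$ coincides with the dummy run. Lemma 4 applies to the dummy run, so $P(\mathcal H)\le\eta$ in the true run. The same bound holds for at least one fixed $(\omega,s)$, and the theorem follows. ∎

For Remark 1, return $\sqrt{f_{\omega,s}}$ only when $y$ is accepted and $\|\delta_0(y)-\sqrt{f_{\omega,s}}\|\le\rho_0$. Return $\delta_0(y)$ otherwise, and use $\delta_0$ as the dummy procedure.

*Proof of Corollary 1.* Put $x_n=m_nn^{-4\alpha/(2\alpha+d)}$. If $x_n\to0$, use the kernel that outputs $Y^\circ+W_1/\sqrt{8m_n}$. By Proposition 1, its total variation error is at most $\sqrt{8m_n}\,E\|\Delta\|+e^{-cn}$. This tends to zero uniformly over $\mathcal F$.

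Conversely, the output of any kernel can serve as a single input in (10). For $m\ge C_0m^*(n,1)$ it is accepted with average probability at most $\eta/2$, whereas a true observation is accepted with probability at least $1-\eta$. Hence $\mathcal D(n,m)\ge1-2\eta$. This proves the last assertion.

Finally, suppose that $\mathcal D(n,m_n)\to0$ while $x_n\ge c$ along a subsequence. Applying a kernel to $B$ independent samples and averaging the outputs shows that
$$\mathcal D(Bn,Bm_n)\le B\,\mathcal D(n,m_n).$$
The normalized index of the pair $(Bn,Bm_n)$ is $B^{(d-2\alpha)/(2\alpha+d)}x_n$. For a large fixed $B$, this contradicts the preceding paragraph with $\eta=1/4$. ∎

### 7.6 Proof of Theorem 3

Decreasing $\zeta$ if necessary, assume that $m_0=n^{4\alpha/(2\alpha+d)+\zeta}\le n$. Choose a power of two $k\asymp n^{\zeta/6}$ and an admissible $T\asymp k^4n^2/m_0$. For large $n$ we have $v\le1$ and
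$$v^2T\asymp n^{\zeta(1+2\nu)}k^{-8\nu}\ge ck^2.$$

Split $\{1,\dots,T\}$ into $k$ equal blocks $B_1,\dots,B_k$, and put $\theta=vT/(4k)$. Let $\Gamma_{\omega,s}$ be the circuit that, on input $u\in\{\pm1\}^T$, returns $(\omega,s)$ if $\sum_{t\in B_l}s_tu_t\ge\theta$ for every $l$. Otherwise it returns a null symbol. Pad all circuits in this proof to a common polynomial size, and let $\Gamma=\mathsf O(\Gamma_{\omega,s})$.

By (9), $u(Y)$ is rejected with probability at most $ke^{-v^2T/(32k)}$, which tends to zero. This gives (i) for every $(\omega,s)$. We also have
$$P(|S|\ge\theta)\le na/\theta\le Cnk/\sqrt{m_0T}\le C/k .$$

For (ii), let $\omega$ be uniform and generate $s$ as follows. Draw independent uniform vectors $r\in\{\pm1\}^T$ and $\kappa\in\{\pm1\}^k$. Put $s_t=r_t$ for $t\in S$, and $s_t=\kappa_lr_t$ for $t\in B_l\setminus S$. Write this vector as $s(\kappa)$. It is uniform and independent of $S$. Moreover, $\kappa$ is independent of $(X_1,\dots,X_n,S,r,\omega)$.

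Let $\mathsf G$ be the injective generator in (B). For a $2k$-bit string $z$, define a circuit $\Gamma'_z$ that contains $S$, $r$, $\omega$ and $z$. On input $u$ it computes
$$\kappa'_l=\operatorname{sign}\sum_{t\in B_l\setminus S}r_tu_t,\qquad l=1,\dots,k.$$
It returns null if $\mathsf G(\kappa')\ne z$, and returns $\Gamma_{\omega,s(\kappa')}(u)$ otherwise.

If $|S|<\theta$, then $\Gamma'_{\mathsf G(\kappa)}$ and $\Gamma_{\omega,s}$ compute the same function. They clearly agree when $\kappa'=\kappa$. Suppose instead that $\kappa'_l\ne\kappa_l$ for some $l$. The first circuit returns null by injectivity. The second also returns null, since $\sum_{t\in B_l}s_tu_t\le|S|<\theta$.

Now change the circuit given to the compiler in three steps.

1. Replace $\mathsf O(\Gamma_{\omega,s})$ by $\mathsf O(\Gamma'_{\mathsf G(\kappa)})$. When $|S|<\theta$, the two are indistinguishable by the definition of $\mathsf O$.
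2. Replace $\mathsf G(\kappa)$ by a uniform string $z$. This change is indistinguishable because $\kappa$ is used nowhere else.
3. Replace $\mathsf O(\Gamma'_z)$ by the obfuscation of the circuit that always returns null. With probability $1-2^{-k}$, the string $z$ is outside the range of $\mathsf G$, and then the two circuits compute the same function.

In each step, condition on $(X_1,\dots,X_n,S,r,\omega)$, and build the required digits into the distinguishing circuit. That circuit can run the compiler and test $\mathcal H$ within polynomial size. The indistinguishability bounds are uniform in the conditioning, since the worst values may be chosen for each $k$. Thus each step changes $P(\mathcal H)$ by $o(1)$.

After the last step, Lemma 4 applies. So $P(\mathcal H)\le\eta/4+o(1)$ in the original experiment. Averaging gives a fixed $(\omega,s,\Gamma)$ for which (ii) holds. ∎

### 7.7 Proof of Theorem 4

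Take $\eta=1/2$ in Section 7.4. Choose a power of two $k\asymp n^{\zeta'}$ and an admissible $T\asymp(n/k^2)^{1/(4\nu)}$. Then $a^2\asymp k/\sqrt n$. Since $4\nu<1$, we can fix $0<\zeta'<\zeta$ so small that
$$n^2a^4/T\asymp nk^2/T\to0 .$$

Split the indices into $k$ equal blocks as before. Let $\mathsf G:\{0,1\}^k\to\{\pm1\}^K$ be a pseudorandom generator. The class $\mathcal F_n$ consists of the densities $f_{\mathsf G(\kappa),s}$ with $s_t=\kappa_lr_t$ for $t\in B_l$, where $\kappa\in\{0,1\}^k$ and $r\in\{\pm1\}^T$. Each such density is within squared Hellinger distance $a^2$ of $f_{\mathsf G(\kappa),0}$.

(i) Let $U_l$ be the union of the cubes in block $l$, so that $|U_l|=1/(2k)$. If $\kappa_l=0$, then $\int_{U_l}\sqrt f=|U_l|$. If $\kappa_l=1$, the inequality $\sqrt{1+y}\le1+y/2-y^2/16$ on $[-1,1]$ gives
$$\int_{U_l}\sqrt f\le|U_l|\big(1-a^2\|\psi\|^2/16\big).$$
The statistic $Y(1_{U_l})$ has variance $|U_l|/(4n)$. Its two possible means are therefore separated by at least $ca^2\sqrt{n/k}\ge c\sqrt k$ standard deviations. Thresholding these $k$ statistics recovers $\kappa$ except with probability at most $ke^{-ck}$.

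Return $\sqrt{f_{\mathsf G(\hat\kappa),0}}$, tabulated on a sufficiently fine grid of polynomial size. The risk is $O(a^2)$, which is $O(n^{-1/2+\zeta})$.

(ii) Apply Lemma 3 to the $2^k$ densities $f_{\mathsf G(\kappa),0}$, and integrate over $t$. The risk is $O(a^2+k/n)$, which is again $O(n^{-1/2+\zeta})$.

(iii) Fix $\kappa$. Let $\bar P$ be the law of the sample averaged over uniform $r$, and let $P_0$ be its law under $f_{\mathsf G(\kappa),0}$. Let $s$ and $s'$ be built from independent copies of $r$. Then
$$1+\chi^2(\bar P,P_0)=E\Big(1+\frac{a^2\|\psi\|^2}{2T}\sum_ts_ts'_t\Big)^n\le\exp\Big(\frac{n^2a^4}{8T}\Big)=1+o(1).$$
Now let $\kappa$ be uniform. Replacing the sample by one from $f_{\omega,0}$, with $\omega=\mathsf G(\kappa)$, changes $P(\mathcal H)$ by $o(1)$.

An observation from $f_{\omega,0}$ can be generated from independent uniform variables $U\in[0,1]^d$ and $V\in[0,1]$. If $U\in A_i$ and $V>\{1+a_0\omega_i\psi_{A_i}(U)\}/2$, reflect the first coordinate of $U$ within $A_i$. In all other cases keep $U$. The oddness of $\psi$ shows that the result has the required density.

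Once these uniform variables are fixed, each observation takes one of two values according to a single bit of $\omega$. A polynomial-size circuit with input $\omega$ can therefore produce the digits of the sample, run an efficient estimator, and test $\mathcal H$. By (A), replacing $\mathsf G(\kappa)$ by a uniform $\omega$ changes $P(\mathcal H)$ by $o(1)$.

Lemma 4 now gives $P(\mathcal H)\le1/8+o(1)$ under the original prior on $\mathcal F_n$. The Bayes risk, and hence the maximum risk, is at least $c\,r_n$. ∎
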